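\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\h}{\hspace*{0.2in}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\pos}{\mathit{pos}}

\begin{document}
\title{Changing Direction on Paths to Stability with Best Responses and Divorces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Changing Direction on Paths to Stability}
\institute{}
\maketitle

\begin{abstract}
In a stable marriage instance with $n$ men and $n$ women, a stable matching can
be reached from any matching by $O(n^2)$ best responses, all played by one side.
We ask how much is gained if the two sides take turns. We consider paths in
which each step is either a best response of a man or a woman, or the divorce of
an arbitrary couple. If the responding side changes at most $r\le\sqrt n$ times,
we show that the worst-case length of a shortest such path is $n^2/(r+1)$, up to
a factor $O(\log^4 n)$. In particular, $O(n^{3/2})$ best responses and divorces
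lead from any matching to any prescribed stable matching. We also give instances
that need $\Omega(n^{4/3}/\log^{2/3}n)$ steps, however often the side changes.
The upper bounds use divorces. The lower bounds hold with or without them.
\end{abstract}

\section{Introduction}
When an assignment is changed one couple at a time and every change has a cost,
we care about the number of changes that lead to a stable matching
\cite{gs}. Roth and Vande Vate (RVV) \cite{rvv} proved that stability can always
be reached by satisfying blocking pairs. An agent plays a \emph{best response}
by satisfying the blocking pair that he or she likes most. Ackermann et al.\
\cite{ackermann} proved that $2n^2$ best responses of one side are enough for
$n$ men and $n$ women. Cseh and Skutella \cite{cseh} extended their method to
stable allocations, and Rudov \cite{rudov} studied which stable matchings are
reachable when both sides may play best responses.

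Garg and Hu \cite{garg} view a path to stability as a traversal of the lattice
of proposal vectors. Their Algorithm $\beta$ goes down the lattice by giving
women their best blocking pairs. Their Algorithm $\alpha$ goes up by letting men
propose, and it may separate a couple without satisfying a blocking pair. Their
Algorithm $\gamma$ goes down once and up once, in $O(n^2)$ steps. They contrast
it with the longer RVV path, which may change direction many times.

This comparison raises a question. \emph{How does the length of a path to
stability depend on the number of times it changes direction?} We study the
question for matchings rather than proposal vectors, with two kinds of steps: a
best response, and the divorce of an arbitrary couple. The direction of a path
is the side that is currently playing best responses, and a change of direction
is a \emph{reversal}. We find that reversals shorten paths by a polynomial
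factor, and we determine the trade-off up to logarithmic factors for up to
$\sqrt n$ reversals.

The saving comes from the following effect. After the women have proposed, their
husbands are so good that a man's best response passes over all of these women
in one step. By releasing the women one at a time, we can send the men directly
to the partners that they would reach only at the end of a long run of the
Gale-Shapley (GS) algorithm. The men can then do the same for the women. We show
that one such sweep can enlarge the matching by $g$ couples in $O(n+g^2)$ steps.

There is a limit to this saving. Starting from the empty matching, $n$ arbitrary
blocking pairs always suffice, namely the pairs of a stable matching. We show
that best responses may need almost $n^{4/3}$ steps. To our knowledge, no
superlinear lower bound was known for stable marriage when both sides may play
best responses, and no subquadratic upper bound was known with or without
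divorces.

Our bounds count changes to the matching, and not running time. Finding a stable
matching takes $\Omega(n^2)$ time \cite{ng}. Other variants of the GS algorithm
let both sides propose \cite{dworczak}, or omit proposals that are sure to fail
\cite{gutin}. Our sweep uses three known ideas. Steering a path by a precomputed
stable matching is the method of Diamantoudi, Miyagawa and Xue \cite{dmx}.
Passing a vacancy from one agent to the next appears in the work of Blum, Roth
and Rothblum \cite{brr}. The pointer from a woman to her second best suitor is
the one used to define rotations \cite{gi}.

Our results are as follows. Preference lists are strict and complete, and the
smaller side has $m$ agents.
\begin{itemize}
\item For every $r\ge0$, a path of $O(m^2/(r+1)+(r+1)m)$ best responses and
divorces, with at most $r$ reversals, leads from any matching to a stable
matching (Theorem~\ref{thm:upper}). Any prescribed stable matching can be
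reached in $O(m^{3/2})$ such steps (Corollary~\ref{cor:any}).
\item For every even $n$, there is an instance with $n$ men and $n$ women in
which every path from the empty matching to a stable matching with at most $r$
reversals has length $\Omega(n^2/((r+1)\log^4n))$ (Theorem~\ref{thm:trade}).
\item In the same instance, every path from the empty matching to a stable
matching has length $\Omega(n^{4/3}/\log^{2/3}n)$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Paths and Reversals}
There are $m$ men and $w\ge m$ women. Each agent strictly ranks the whole other
side and prefers any partner to being single. We write $M(a)$ for the partner of
$a$ in a matching $M$, and $M(X)$ for the set of partners of a set $X$. A man
and a woman form a \emph{blocking pair} if each prefers the other to his or her
present situation. A matching without blocking pairs is \emph{stable}.

\begin{definition}[path]
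In a \emph{best response}, an agent who is in a blocking pair marries the most
preferred agent with whom he or she blocks, and their former partners become
single. In a \emph{divorce}, the two members of any one couple become single. A
\emph{path} is a sequence of such steps, and its \emph{length} is the number of
steps. A \emph{reversal} is a best response that is played by the side opposite
to that of the preceding best response.
\end{definition}

Let $X$ be a set of at most $m$ agents on one side. We denote by $M_X$ the
output of the GS algorithm when the agents of $X$ propose to the whole other
side. It matches all of $X$, and no agent of $X$ is in a blocking pair.

We use the following standard facts \cite{gi}. The output of the GS algorithm
does not depend on the order of the proposals. During a run, proposers only move
down their lists, and receivers only improve. If a whole side proposes, each
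proposer gets his best stable partner and each receiver gets her worst. All
stable matchings match the same agents.

\begin{lemma}\label{lem:gs}
(a) If $X'\subseteq X$, then $M_{X'}(X')\subseteq M_X(X)$.\\
(b) If $Y\subseteq M_X(X)$, then every $q\in Y$ likes $M_Y(q)$ at least as much
as $M_X(q)$.
\end{lemma}
\begin{proof}
(a) Let the agents of $X'$ finish their proposals first. A receiver who is
matched at that point stays matched.\\
(b) Say that $X$ consists of men. The matching $M_X$ is an intermediate state of
a run in which all men propose. Hence $q$ likes her worst stable partner at
least as much as $M_X(q)$. Similarly, $M_Y$ is an intermediate state of a run in
which all women propose. Hence $q$ likes $M_Y(q)$ at least as much as her best
stable partner. \qed
\end{proof}

\section{Algorithm $\sigma$: One Sweep}
Algorithm $\sigma$ goes from $M_Y$ to $M_X$, where $Y$ is a smaller set on the
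side opposite to $X$. Throughout this section, $X$ is a set of men and $M=M_X$.
Everything holds equally for a set $X$ of at most $m$ women, with the two sides
exchanged.

We first choose $Y$. The women of $M(X)\setminus Y$ are single in $M_Y$, and we
would like their partners under $M$ to be single as well. This can be arranged
with one exception.

\begin{definition}[spare]
A set $P\subseteq X$ is \emph{spare} if at most one man of $P$ is matched in
$M_Y$, where $Y=M(X\setminus P)$.
\end{definition}

\begin{lemma}\label{lem:spare}
For every $g$ with $0\le g\le|X|$, the set $X$ has a spare subset of size $g$.
\end{lemma}
\begin{proof}
Let $H(P)$ be the set of men matched in $M_Y$, where $Y=M(X\setminus P)$. Then
$|H(P)|=|X\setminus P|$. By Lemma~\ref{lem:gs}(a), $H(P)$ shrinks as $P$ grows.
The empty set is spare, so it is enough to extend a spare set $P\ne X$ by one
man. If some man of $X\setminus P$ is outside $H(P)$, we add him, and
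$P\cap H(P)$ does not grow. Otherwise $H(P)=X\setminus P$, because the two sets
have the same size. Then $P\cap H(P)$ is empty, and we may add any man. \qed
\end{proof}

A man $p\in X$ \emph{envies} a woman $q$ if he prefers $q$ to $M(p)$. In that
case $q\in M(X)$, and $q$ prefers $M(q)$ to $p$. If $q$ has enviers, we let
$e(q)$ be the one she likes most. Fix a run of the GS algorithm for $X$. For
$q\in M(X)$, let $\tau(q)$ be the time at which $M(q)$ proposes to $q$.

\begin{lemma}\label{lem:forest}
If $q$ has an envier, then $\tau(M(e(q)))>\tau(q)$.
\end{lemma}
\begin{proof}
The men who propose to $q$ are $M(q)$ and her enviers, and $e(q)$ is the second
best of them. Hence she does not reject $e(q)$ before time $\tau(q)$. He
proposes to $M(e(q))$ after this rejection. \qed
\end{proof}

The algorithm is given in Fig.~\ref{fig:sigma}. It labels each woman of $M(X)$
as \emph{open}, \emph{fresh} or \emph{used}, and labels change only in that
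order. A man $p\in X$ is \emph{active} if $M(p)$ is open. A single man $p\in X$
is \emph{tempted} if he blocks with an open woman whom he likes at least as much
as $M(p)$. He is \emph{done} once he has performed operation (B) with $q=M(p)$.

Operation (A) runs the GS algorithm on the open women. The men of $P$ alone may
leave these women with worse husbands than they have in $M$, so the other men
must also get a chance to propose to them. Operation (B) frees those men one at
a time. Whenever it frees a man, it gives his wife a new husband whom no envier
can displace.

\begin{figure}[t]
\fbox{\begin{minipage}{0.97\textwidth}\sf
{\bf input}: a set $X$, a spare set $P\subseteq X$, and the matching $M_Y$,\\
\h where $M=M_X$ and $Y=M(X\setminus P)$\\
{\bf output}: a path from $M_Y$ to $M$\\[4pt]
label the women of $M(P)$ open and the women of $Y$ fresh;\\
{\bf while} one of the following operations applies, perform one:\\
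(A) for a single man $p\in X$ who is tempted:\\
\h\h $p$ plays his best response; if he marries $M(p)$, label her fresh;\\
(B) for a single man $p\in X$ who is not tempted:\\
\h\h $q$ := a fresh woman with $e(q)=p$ if there is one, and $M(p)$ otherwise;\\
\h\h divorce $q$ if she is married; $p$ plays his best response; label $q$ used;\\
(C) for a fresh woman $q$ who has no envier:\\
\h\h divorce $q$; label $q$ used;\\
{\bf endwhile};\\[4pt]
{\bf first priority}: (A) for a single active man.\\
{\bf second priority}: if the last operation was (A) and displaced a man who is
now tempted, (A) for that man.
\end{minipage}}
\caption{Algorithm $\sigma$, which adds $|P|$ couples without a reversal.
\label{fig:sigma}}
\end{figure}

\begin{lemma}\label{lem:inv}
In operation (A), the man $p$ marries an open woman whom he likes at least as
much as $M(p)$. In operation (B), he marries $q$. The loop has the following
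invariants.
\begin{enumerate}
\item An open woman is single or married to one of her enviers. While she is
open, her situation only improves.
\item A fresh woman $q$ has a husband whom she likes at least as much as $M(q)$.
\item A used woman $q$ is married to $e(q)$, or is married to $M(q)$ who is
done, or is single and has no envier.
\item If $p$ is done, then he is married to $M(p)$, and $M(p)$ and all women $q$
with $e(q)=p$ are used.
\end{enumerate}
\end{lemma}
\begin{proof}
The invariants hold initially by Lemma~\ref{lem:gs}(b). Suppose that they hold
before an operation, and let $p\in X$ be single. By invariants 2 and 3, every
woman whom $p$ envies and who is not open prefers her husband to $p$.

Hence, if $p$ is tempted, his best response is to an open woman whom he likes at
least as much as $M(p)$. Either he envies her, or she is $M(p)$ and becomes
fresh. So (A) preserves the invariants.

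Now suppose that $p$ is not tempted. Then no woman whom he envies blocks with
him. The woman $M(p)$ is not open, since by invariant 1 she would tempt him. For
the same reason, no woman $q$ with $e(q)=p$ is open. The woman $q$ chosen in (B)
is single when $p$ responds, and he likes her at least as much as $M(p)$. So she
is his best response, and invariant 3 holds for her. If $q=M(p)$, then no woman
whose best envier is $p$ is open or fresh, which gives invariant 4 for $p$. A
used woman is divorced only when her partner under $M$ is single, so no done man
is divorced.

Operation (C) affects only one fresh woman and her husband, who is not done. It
establishes invariant 3 for her. Finally, only single men respond and no open
woman is divorced, so open women only improve. \qed
\end{proof}

\begin{lemma}\label{lem:count}
Algorithm $\sigma$ takes at most $5|X|+4g^2$ steps, where $g=|P|$.
\end{lemma}
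\begin{proof}
Each operation (B) or (C) turns a fresh woman into a used one or makes a man
done. So there are at most $2|X|$ of them, and they take at most $4|X|$ steps.

By invariant 1, a man marries a given open woman at most once. Hence active men
perform (A) at most $g^2$ times.

Consider an operation (A) by an inactive man. A single active man is always
tempted, so by the first priority no active man is single at this time. An
active man has performed no operation other than (A). He is therefore married to
an open woman, unless he still has his wife from $M_Y$. As $P$ is spare, there
is at most one such exception. The numbers of active men and of open women are
equal. Thus \emph{at most one open woman is not married to an active man}. There
are four cases.
\begin{enumerate}
\item The woman who accepts was single. This happens at most $g$ times.
\item An active man is displaced. His marriage came from an operation (A) by an
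active man, so this happens at most $g^2$ times.
\item An inactive man is displaced and is then tempted. By the second priority,
he moves next. He goes to another open woman, and all other open women are
married to active men. So the next operation falls under case 2, and case 3
happens at most $g^2$ times.
\item An inactive man is displaced and is not tempted. Open women only improve
and no woman becomes open, so he is never tempted again. He therefore never
marries an open woman again, and this case happens at most $|X|$ times.
\end{enumerate}
The total is at most $5|X|+3g^2+g$. \qed
\end{proof}

\begin{theorem}\label{thm:sweep}
Let $P\subseteq X$ be spare and let $Y=M_X(X\setminus P)$. Algorithm $\sigma$
produces a path from $M_Y$ to $M_X$ of length at most $5|X|+4|P|^2$ in which all
best responses are played by agents of $X$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count}, it remains to identify the final matching. At
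termination, every man of $X$ is married. Only women of $M(X)$ are ever married,
and $|M(X)|=|X|$. So every woman of $M(X)$ is married too.

Suppose that some man $p\in X$ is not done. Choose him so that $q=M(p)$ has the
largest value of $\tau$. If $q$ has an envier, then $e(q)$ is done by
Lemma~\ref{lem:forest}. By invariant 4, $q$ is used and is not married to
$e(q)$. If $q$ has no envier, then she is not open by invariant 1, and she is
not fresh because (C) does not apply. In both cases, invariant 3 shows that $q$
is married to $p$ and that $p$ is done. This is a contradiction. Hence all men
of $X$ are done, and the final matching is $M$. \qed
\end{proof}

\section{Algorithm $\zeta$: Alternating Sweeps}
Algorithm $\zeta$, shown in Fig.~\ref{fig:zeta}, plans a sequence of sweeps
backwards from the man-optimal stable matching and then carries them out. The
sets $X_0,X_1,\ldots$ lie alternately on the two sides.

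\begin{figure}[t]
\fbox{\begin{minipage}{0.97\textwidth}\sf
{\bf input}: a stable marriage instance, an initial matching, an integer $r\ge0$\\
{\bf output}: a path to the man-optimal stable matching\\[4pt]
// Plan the sweeps\\
$g:=\lceil m/(r+1)\rceil$; $X_0$ := the set of all men; $t:=0$;\\
{\bf while} $X_t\ne\emptyset$\\
\h $P_t$ := a spare subset of $X_t$ of size $\min(g,|X_t|)$;\\
\h $X_{t+1}:=M_{X_t}(X_t\setminus P_t)$; $t:=t+1$;\\
{\bf endwhile};\\[4pt]
// Generate the path\\
divorce all couples;\\
{\bf for} $i:=t-1$ {\bf down to} $0$: run Algorithm $\sigma$ on $X_i$ and $P_i$;
\end{minipage}}
\caption{Algorithm $\zeta$, which uses at most $r$ reversals.\label{fig:zeta}}
\end{figure}

\begin{theorem}\label{thm:upper}
For every initial matching and every $r\ge0$, Algorithm $\zeta$ computes in
polynomial time a path of best responses and divorces that ends in the
man-optimal stable matching, has at most $r$ reversals, and has length at most
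\[ \frac{4m^2}{r+1}+5(r+2)m. \]
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem:spare} finds each $P_i$ with at most $m+1$ runs of
the GS algorithm. Since $|X_{i+1}|=|X_i|-|P_i|$, there are at most $r+1$ sweeps,
and $\sum_i|P_i|=m$. After at most $m$ divorces, we have the empty matching
$M_\emptyset$. By Theorem~\ref{thm:sweep}, sweep $i$ leads from $M_{X_{i+1}}$ to
$M_{X_i}$ with best responses of one side only. The total length is at most
$m+5(r+1)m+4gm$, and $g\le m/(r+1)+1$. \qed
\end{proof}

One more reversal lets us choose the destination. For example, it may be the
stable matching closest to the initial one, as computed by Algorithm $\delta$ of
\cite{garg}.

\begin{corollary}\label{cor:any}
Any stable matching $M^*$ can be reached from any matching by $O(m^{3/2})$ best
responses and divorces.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $r=\lfloor\sqrt m\rfloor$ to reach the
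man-optimal matching $M_0$. The symmetric difference of $M_0$ and $M^*$ consists
of alternating cycles, which we treat in turn. Divorce one couple of the cycle.
Let $p$ be the only single man, and let $q=M^*(p)$. She is single or married to
$M_0(q)$, so she blocks with $p$. A man $p'$ whom she prefers to $p$ is married
to $M_0(p')$ or to $M^*(p')$. He prefers both to $q$, because $M^*$ is stable
and $M_0$ is man-optimal. So the best response of $q$ is to marry $p$. This
either frees the next man of the cycle or completes the cycle. All cycles
together take at most $2m$ steps. \qed
\end{proof}

\section{Lower Bounds}
We now construct one instance that gives both lower bounds. Let $n=2N$. There
are four groups $V_0,V_1,V_2,V_3$ of $N$ agents each, with indices taken modulo
$4$. The men are $V_0\cup V_2$ and the women are $V_1\cup V_3$. Within each
group, the agents have distinct \emph{positions} $\pos(b)\in\{1,\ldots,N\}$.

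Every pair with $a\in V_i$ and $b\in V_{i+1}$ gets a real \emph{height}
$h(a,b)\ge\pos(b)$, and all heights are distinct. An agent $a\in V_i$ first
lists $V_{i+1}$ in increasing order of $h(a,\cdot)$, and then lists $V_{i-1}$ in
decreasing order of $h(\cdot,a)$.

For integers $x,D\in[1,N]$, a set $Z\subseteq V_{i+1}$ and an agent $a\in V_i$,
define
\[ \gap(a)=\min\bigl(\{D\}\cup
   \{\lceil h(a,b)\rceil-x : b\in Z,\ h(a,b)>x\}\bigr). \]
Let $\ell=\ln(3N)$ and $\Lambda=36\ell^2+2$.

\begin{lemma}\label{lem:instance}
The heights can be chosen so that the following holds for all $i$, $x$ and $D$.
If all agents of $Z\subseteq V_{i+1}$ have positions in $[x-D,x]$, and
$K\subseteq V_i$ satisfies $|K|=|Z|$, then $\sum_{a\in K}\gap(a)\le\Lambda D$.
\end{lemma}
\begin{proof}
Let $h(a,b)=\pos(b)+\xi(a,b)$, where the $\xi(a,b)$ are independent and have
density $1/((1+\xi)\ell)$ on $[0,3N-1]$. The heights are distinct with
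probability one. On $[0,2D]$, the density is at least $1/(3D\ell)$.

Fix $i,x,D,Z,K$, and let $k=|Z|\ge1$. Define $G(a)$ like $\gap(a)$, but without
rounding up. For $0\le t<D$ and $b\in Z$, we have $h(a,b)\in(x,x+t]$ with
probability at least $t/(3D\ell)$. Since $G(a)\le D$, it follows that
\[ \Pr[G(a)>t]\le e^{-kt/(3D\ell)}\quad\text{for all }t\ge0. \]
With $\theta=k/(6D\ell)$, this gives $\mathbb E[e^{\theta G(a)}]\le2$. The
variables $G(a)$ for $a\in K$ are independent, so Markov's inequality yields
\[ \Pr\Bigl[\sum_{a\in K}G(a)>36\ell^2D\Bigr]\le 2^k(3N)^{-6k}. \]
For each $k$, there are at most $4N^{2k+2}$ choices of $i,x,D,Z,K$. Since
$\sum_{k\ge1}4N^{2k+2}\,2^k(3N)^{-6k}<1$, some choice of heights avoids all of
these events. Rounding up adds at most $k\le D+1\le2D$ to the sum. \qed
\end{proof}

Fix such heights, and fix a path from the empty matching to a stable matching. A
stable matching has $2N$ couples, and a step adds at most one. The
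\emph{opening} of the path is the part up to the first matching with $N$
couples. A \emph{stretch} is a sequence of consecutive steps of the opening.

Before any step of the opening, every group contains a single agent. Hence a
best response of $a\in V_i$ is always to an agent $b\in V_{i+1}$. While this
couple lasts, we call $a$ \emph{up} and $b$ \emph{down}. The height of the
couple, and of the best response, is $h(a,b)$. The height is at least the
position of the down agent.

An agent is \emph{$x$-low} if it is single, or is down in a couple of height at
most $x$. If $b\in V_{i+1}$ is $x$-low and $h(a,b)>x$, then $b$ would accept
$a$. This gives the one property of best responses that we need:
\begin{equation}\label{eq:stop}
\parbox{0.85\textwidth}{If $b$ is $x$-low and $h(a,b)>x$, then a best response
of $a$ at that moment has height at most $h(a,b)$.}
\end{equation}

The next lemma says that a group climbs slowly as long as the next group has
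enough agents who are not up. Given a stretch and a number $x_0$, call an agent
\emph{$x_0$-available} at some moment if it is not up and is not in a couple of
height above $x_0$ that was formed before the stretch.

\begin{lemma}\label{lem:climb}
Let $k\ge1$, $1\le x_0\le x_1\le N$ and $1\le D\le N$ be integers. Suppose that
at every moment of a stretch of $T$ steps, at least $3k$ agents of $V_{i+1}$
with positions in $[x_1-D,x_0]$ are $x_0$-available. Give each $a\in V_i$ a
\emph{record} $\rho(a)$, which starts at $x_0$ and becomes
$\max(\rho(a),\min(\lceil h\rceil,x_1))$ when $a$ plays a best response of
height $h$. Then at the end of the stretch, every set $K$ of at most $k$ agents
of $V_i$ satisfies
\[ \sum_{a\in K}(\rho(a)-x_0)\le\lceil T/k\rceil\,\Lambda D. \]
\end{lemma}
\begin{proof}
Let $\Phi$ be the sum of the $k$ largest records. Initially $\Phi=kx_0$. It is
enough to show that a batch of at most $k$ consecutive steps increases $\Phi$ by
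at most $\Lambda D$.

Let $x$ be the $k$th largest record at the start of the batch. If $x=x_1$, then
$\Phi$ cannot grow, so assume that $x<x_1$. An $x_0$-available agent of
$V_{i+1}$ who is not $x$-low is down in a couple of height above $x$ that was
formed during the stretch. Its partner has a record above $x$, and there are
fewer than $k$ such partners. So at least $2k$ agents of $V_{i+1}$ with
positions in $[x_1-D,x_0]\subseteq[x-D,x]$ are $x$-low at the start of the
batch. An agent stops being $x$-low only by entering a new couple, and each step
does this to at most one agent of $V_{i+1}$. Hence a set $Z$ of $k$ of these
agents stays $x$-low throughout the batch.

By (\ref{eq:stop}), and because $x_1\le x+D$, the record of $a$ after the batch
is at most $\max(\rho(a),x)+\gap(a)$, where $\rho(a)$ is its record before the
batch. Sum this bound over the $k$ agents with the largest new records. The
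first terms add up to at most the old value of $\Phi$, by the choice of $x$. The
second terms add up to at most $\Lambda D$, by Lemma~\ref{lem:instance}. \qed
\end{proof}

\subsection{Paths with Few Reversals}
As long as only men respond, a woman who starts out single is never up. This
makes Lemma~\ref{lem:climb} easy to apply. Let $L=\lceil\log_2N\rceil$.

\begin{lemma}\label{lem:oneside}
Let $k\ge1$ be an integer. If all best responses of a stretch are played by one
side, and the stretch increases the number of couples by $2k(3L+4)$, then it has
at least $k^2/(6\Lambda)$ steps.
\end{lemma}
\begin{proof}
Say that the men respond. Some group $V_{i+1}$ contains $k(3L+4)$ women who are
single at the start of the stretch and married at its end. Sort them by
position. For $0\le j\le L+1$, let $y_j$ be the position of the $(3kj+1)$th of
them. The $L+1$ differences $d_j=y_j-y_{j-1}$ lie in $[1,N)$. If each were less
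than half of the preceding one, we would have $d_{L+1}<N/2^L\le1$. So
$d_{j+1}\ge d_j/2$ for some $j$ with $1\le j\le L$.

Apply Lemma~\ref{lem:climb} with $x_0=y_j$, $x_1=y_{j+1}$ and
$D=d_j+d_{j+1}\le3d_{j+1}$. At least $3k$ of our women have positions in
$[y_{j-1},y_j]$, and they are $x_0$-available throughout. At least $k$ of our
women have positions at least $x_1$, and their final husbands are distinct men
of $V_i$ with record $x_1$. If the stretch has $T$ steps, we get
\[ k\,d_{j+1}\le\lceil T/k\rceil\cdot3\Lambda\,d_{j+1}. \]
Since $T\ge k$, we have $\lceil T/k\rceil\le2T/k$, and the claim follows. \qed
\end{proof}

\begin{theorem}\label{thm:trade}
In the instance above, every path from the empty matching to a stable matching
with at most $r$ reversals has length $\Omega\bigl(n^2/((r+1)\log^4n)\bigr)$.
The implied constant does not depend on $r$.
\end{theorem}
\begin{proof}
Let $k=\lfloor N/(4(r+1)(3L+4))\rfloor$. If $k=0$, the claim follows from the
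trivial lower bound $n$. Otherwise, let $s=2k(3L+4)$, so that $2(r+1)s\le N$.
Cut the opening at the first matchings with $s,2s,\ldots,2(r+1)s$ couples. Of
the first $2(r+1)$ stretches, at most $r$ contain best responses of both sides.
By Lemma~\ref{lem:oneside}, the others have total length at least
$(r+1)k^2/(6\Lambda)$, which gives the bound. \qed
\end{proof}

For $r\le\sqrt n$, the bounds of Theorems~\ref{thm:upper} and~\ref{thm:trade}
differ by a factor $O(\log^4n)$. The case $r=0$ shows that divorces without
reversals save at most a polylogarithmic factor in the worst case.

\subsection{Paths with Arbitrarily Many Reversals}
With reversals, a group can climb quickly while most agents of small position in
the next group are up. We show that this cannot hold for all four groups at
once, and that one slow group holds back the other three.

\begin{theorem}\label{thm:lower}
In the instance above, every path from the empty matching to a stable matching
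has length $\Omega(n^{4/3}/\log^{2/3}n)$.
\end{theorem}
\begin{proof}
Let $k=\lceil(\Lambda N^2)^{1/3}\rceil$. We may assume that $N$ is so large that
$k\le N/200$. Cut the opening into \emph{windows} of $W=\lfloor N/32\rfloor$
steps, where the last window may be shorter. Then
\begin{equation}\label{eq:k}
\lceil W/k\rceil\,\Lambda N\le\Lambda N^2/k\le k^2.
\end{equation}

Give each agent $a$ a \emph{global record} $R(a)$. It starts at
$\lceil N/8\rceil$, and a best response of height $h$ changes it to
$\max(R(a),\min(\lceil h\rceil,N))$. Let $\Psi$ be the sum of the $k$ largest
global records over all four groups. At the end of the opening, some group has
at least $N/4$ down agents, and $k$ of them have positions above $N/4-k$. So
$\Psi$ grows from $k\lceil N/8\rceil$ to at least $k(N/4-k)$.

We claim that a window that starts with $\Psi<k(N/4-k)$ increases $\Psi$ by at
most $25k^2$. It follows that there are $\Omega(N/k)$ windows. The path then has
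length $\Omega(N^2/k)$, which is the stated bound.

To prove the claim, let $u$ be the $k$th largest global record at the start of
the window. Then $N/8\le u<N/4$. Fewer than $k$ couples have height above $u$ at
that time. Call them \emph{old}.

We first find a slow group. Consider the $u$ agents of $V_1$ with positions at
most $u$, at the start of the window. If more than $u/2$ of them are up, then
more than $u/2-k$ agents of $V_2$ with positions at most $u$ are down. So in
either case some group $V_{j+1}$ has at least $u/2-k$ agents with positions at
most $u$ who are not up. Each step makes at most one agent up. Hence at least
$u/2-2k-W\ge3k$ of these agents are $u$-available throughout the window.

Let $u_t=u+7kt$ for $t=0,1,2,3$, and note that $u_3<N$. We show by induction on
$t$ that Lemma~\ref{lem:climb} applies to the window with $i=j-t$, $x_0=u_t$ and
$x_1=D=N$. We have just checked this for $t=0$. Suppose that it holds for some
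$t$. By (\ref{eq:k}), the records for this window satisfy
\begin{equation}\label{eq:group}
\sum_{a\in K}(\rho(a)-u_t)\le k^2
\quad\text{for all }K\subseteq V_{j-t}\text{ with }|K|\le k.
\end{equation}
Let $t<3$. By (\ref{eq:group}), fewer than $k$ agents of $V_{j-t}$ play a best
response of height above $u_t+k$ during the window. Fewer than $k$ are up in old
couples. All other up agents of $V_{j-t}$ have distinct partners in $V_{j-t+1}$
with positions at most $u_t+k$. Thus at most $u_t+3k$ agents of $V_{j-t}$ are up
at any moment. Among the $u_{t+1}=u_t+7k$ agents of $V_{j-t}$ with positions at
most $u_{t+1}$, at least $4k$ are therefore not up, and at least $3k$ are
$u_{t+1}$-available. This is the hypothesis of the lemma for $t+1$.

So (\ref{eq:group}) holds for all four groups. For any $k$ agents, the sum of
$\rho(a)-u$ is then at most $k(u_3-u)+4k^2=25k^2$. The global record of $a$
after the window is at most $\max(R(a),u)+(\rho(a)-u)$, where $R(a)$ is its
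value before the window. Over any $k$ agents, the terms $\max(R(a),u)$ add up to
at most the old value of $\Psi$. This proves the claim. \qed
\end{proof}

A sequence of best responses without divorces is a path in our sense. Hence
Theorems~\ref{thm:trade} and~\ref{thm:lower} also apply to the best response
dynamics of \cite{ackermann} and to the two-sided version in \cite{rudov}.

\section{Conclusions and Future Work}
For paths made of best responses and divorces, $r\le\sqrt n$ reversals reduce
the worst-case length by a factor of $r+1$, up to logarithmic factors. With any
number of reversals, the worst-case length is $\Omega(n^{4/3}/\log^{2/3}n)$ and
$O(n^{3/2})$. We leave two questions open. The first is the exact exponent. The
second concerns divorces: Algorithm $\zeta$ may separate a couple even when
neither member is in a blocking pair. Do $o(n^2)$ steps always suffice when both
sides play best responses and no other steps are allowed?

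\end{document}
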